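# Sharp Limits on Double Robustness in Conformal Prediction Under Runtime Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted conformal prediction with quantile scores is doubly robust: a good outcome model protects coverage against errors in the weights. We study what remains of this property under runtime confounding, where the prediction set may use only some of the confounders. If the missing confounder takes finitely many values, we construct a score that restores double robustness. Under bounded completeness, no fixed score does. For a Gaussian confounder with partial $R^2$ equal to $\rho$, we find the sharp exponents. The least sensitivity to weight error is $\{\rho/(1+\sqrt{1-\rho^2})\}^k$, up to a factor of order $k^{\pm1/4}$, for unions of $k$ intervals, and $\exp\{-(c_*+o(1))L^2\}$, with $c_*$ explicit, for sets of length $L$. In a normal location model, we then determine the minimax coverage error over all procedures with a given length budget, including its leading constant. The product of outcome and propensity errors achieved by debiased machine learning can be replaced by any power of the outcome error for a finitely supported confounder. For a Gaussian confounder, any polynomial improvement requires length of order at least $\sqrt{\log n}$.

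## 1. Introduction

A prediction set for a counterfactual outcome tells a decision-maker what to expect if a unit receives a given treatment. Because that outcome is recorded only for units who received the treatment, such sets are calibrated with inverse probability weights. The weights are usually estimated, so it matters how strongly coverage depends on their accuracy.

When every confounder is available at prediction time, Lei and Candès (2021) gave a favorable answer. Weighted conformal prediction with quantile scores has approximately correct coverage if either the propensity score or the conditional quantiles are estimated well. No bias correction is needed.

Under *runtime confounding* (Coston et al., 2020), the source data contain confounders $X=(V,U)$, but predictions may use only $V$. Barnatchez et al. (2026) propose a weighted method and a debiased method for this setting. Their Theorem 4 bounds the coverage error of the debiased method by

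$$
O_{\mathbb P}\Big(n^{-1/2}+\sup_r\|\hat q_r-q_r\|\,\|\hat g-g\|+\sup_r\|\hat m_r-m_r\|\,\|\hat\kappa-\kappa\|\Big). \tag{1}
$$

Here $g$ and $\kappa$ are the treatment and source propensities, while $q_r$ and $m_r$ are the conditional distribution functions of the score given $X$ and $V$. They argue that weighting alone converges more slowly. However, they prove no lower bound, and weighting does well in their experiments. This leaves two questions. Could a well-chosen score make debiasing unnecessary, as it does when $V=X$? And how far can the first product in (1) be reduced by any method?

**Contributions.** For weighted calibration, we show that the first question turns on whether a set depending only on $V$ can have constant coverage given $X$. Such sets exist when $U$ takes finitely many values, and they do not exist under bounded completeness (Theorem 2).

Our main result determines how nearly constant this coverage can be for a Gaussian confounder. We obtain sharp exponents in both the number of intervals and the length, and one construction attains both (Theorem 3).

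We then find the exact asymptotic minimax coverage error in a normal location model with black-box nuisance estimates (Theorem 6). Debiased calibration with a suitable score attains it, and the same exponent governs its dependence on length.

**Related work.** Debiased calibration under covariate shift was developed by Qiu et al. (2023) and Yang et al. (2024). Pournaderi (2026) studies weighted calibration with estimated weights. Feldman and Romano (2024) obtain finite-sample coverage when known weights depend on variables missing at test time, and Feldman et al. (2025) give conditions under which inaccurate weights preserve it. The link between conditional coverage and robustness to reweighting is used by Gibbs et al. (2025). The lower bounds on conditional coverage of Areces et al. (2024) and Isaev et al. (2026) come from sampling error. Ours come from the missing confounder and persist with unlimited data.

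Structure-agnostic lower bounds for fixed functionals are due to Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). We use a mixture argument of the same kind, which goes back to Robins and Ritov (1997). Those bounds do not settle our problem, because a prediction procedure chooses its set, and hence the functional it must estimate.

Sets with constant probability over a family of laws are the *similar regions* of Neyman and Pearson (1933). Their existence for finite families (Neyman, 1946) and nonexistence for complete families (Feller, 1938; Lehmann and Scheffé, 1950) are classical, and Theorem 2 adapts these facts. The quantitative results use moment matching and sign-change arguments from approximation theory (Krein and Nudelman, 1977; Pinkus, 1985). Ma et al. (2025) study a related approximation problem for finite Gaussian mixtures.

## 2. Problem Setting and Background

We adopt the setting of Barnatchez et al. (2026). The calibration data are $n$ independent copies of

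$$
O=(SY,\ SA,\ SU,\ V,\ S)\sim\mathbb P .
$$

The indicator $S$ equals one in the source population and zero in the target. The covariates $X=(V,U)$ are Euclidean, $A$ is the treatment, and $Y$ is a real outcome. Fix a treatment level $a$, and define

$$
g(X)=\mathbb P(A=a\mid X,S=1),\qquad \kappa(V)=\mathbb P(S=1\mid V),\qquad w(O)=\frac{\mathbb I(A=a)S\{1-\kappa(V)\}}{g(X)\kappa(V)} .
$$

**Objective:** We seek a prediction set $C(V)$ whose target coverage $\mathbb P\{Y(a)\in C(V)\mid S=0\}$ is close to $1-\alpha$, for a fixed $\alpha\in(0,1)$. Scores and nuisance estimates come from separate training data and are treated as fixed.

### 2.1. Assumptions

We impose the same identifying conditions.

- **A1 (Positivity).** $0<g(X)<1$.
- **A2 (Consistency).** $Y=Y(A)$.
- **A3 (Unconfoundedness).** $Y(a)\perp A\mid X,S=1$.
- **A4 (Source exchangeability).** $Y(a)\perp S\mid V$.
- **A5 (Source positivity).** $0<\kappa(V)<1$.

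We also assume that $g$ and $\kappa$ are bounded away from zero.

Let $\mathbb Q$ be the law that draws $V$ from the target, $U\mid V$ from the source, and $Y\mid X$ from source units with $A=a$. Under A1–A5, its $(V,Y)$ marginal is the target law of $(V,Y(a))$. For bounded $f$, iterated expectation gives

$$
\mathbb E\{w(O)f(X,Y)\}=\mathbb P(S=0)\,\mathbb E_{\mathbb Q}f(X,Y). \tag{2}
$$

Changing $g$ does not change $\mathbb Q$.

Write $\|\cdot\|$ for the $L^2(\mathbb Q)$ norm and $|\cdot|$ for the Lebesgue measure of a set. For a measurable prediction set $C$, define

$$
q_C(X)=\mathbb Q\{Y\in C(V)\mid X\},\qquad \ell(C)=\mathbb E_{\mathbb Q}|C(V)|,\qquad s(C)=\|q_C-(1-\alpha)\|.
$$

The coverage of $C$ is $\mathbb Q(C)=\mathbb E_{\mathbb Q}q_C$. We call $\ell(C)$ its *length* and $s(C)$ its *sensitivity*. The set is *similar* if $s(C)=0$.

## 3. Weighted Conformal Prediction

Let $R(y,v)$ be a score with a continuous distribution function $F$ under $\mathbb Q$, and put $q_r(X)=\mathbb Q(R\le r\mid X)$. Estimates of $g$ and $\kappa$ produce weights $\hat w=\{1+\delta(X)\}w$. We consider relative errors in

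$$
\mathcal D_\epsilon=\{\delta:\ \|\delta\|\le\epsilon,\ \|\delta\|_\infty\le1/2\}.
$$

Weighted calibration returns $\hat C(v)=\{y:R(y,v)\le\hat r\}$, where

$$
\hat r=\inf\Big\{r:\ \sum_i\hat w(O_i)\mathbb I(R_i\le r)\ge(1-\alpha)\sum_i\hat w(O_i)\Big\}.
$$

This is the weighted method of Barnatchez et al. (2026) with normalized weights. Its population threshold $r_\delta$ solves $\mathbb E_{\mathbb Q}[(1+\delta)\{q_r-(1-\alpha)\}]=0$. Its limiting undercoverage is $B(\delta)=1-\alpha-F(r_\delta)$.

**Proposition 1.** *Let $C=\{R\le r_0\}$ be the sublevel set with coverage $1-\alpha$, and let $s=s(C)$. Uniformly over scores and $\|\delta\|_\infty\le 1/2$,*

$$
\mathbb Q(\hat C)=1-\alpha-B(\delta)+O_{\mathbb P}(n^{-1/2}).
$$

*Moreover,*

$$
\tfrac13\,s\min(\epsilon,s/2)\ \le\ \sup_{\delta\in\mathcal D_\epsilon}B(\delta)\ \le\ \sup_{\delta\in\mathcal D_\epsilon}|B(\delta)|\ \le\ 6\epsilon s. \tag{3}
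$$

*For a fixed score, both suprema equal $\{s+o(1)\}\epsilon$ as $\epsilon\to0$.*

The lower bound needs no error in $\hat\kappa$. Whenever $\hat g\le1/2$, it is realized by the true propensity $g=(1+\delta)\hat g$. The score may be chosen with full knowledge of $\mathbb Q$ and $\hat g$.

A fixed score therefore protects against weight error exactly when its set is similar. If $V=X$, the interval between the true conditional quantiles is similar, which explains the result of Lei and Candès (2021).

### 3.1. Scores That Restore Double Robustness

With a runtime confounder, one set $C(v)$ must have probability $1-\alpha$ for almost every value of $u$.

**Theorem 2.**

*(a) Suppose $U$ takes finitely many values and $Y\mid X$ has a density under $\mathbb Q$. For any positive fitted densities $\hat f(y\mid v,u)$, there is a score $R(y,v)$ that is uniform on $[0,1]$ under every $\hat f(\cdot\mid v,u)$. Its sections $\{y:R(y,v)\le1-\alpha/2\}$ are bounded. With $\hat q_r\equiv r$ denoting its fitted conditional distribution function,*

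$$
\sup_{\delta\in\mathcal D_\epsilon}|B(\delta)|\le6\epsilon\sup_{0\le r\le1}\|\hat q_r-q_r\|.
$$

*(b) Suppose that, for $v$ in a set of positive probability, every bounded $f$ with $\mathbb E_{\mathbb Q}\{f(Y)\mid V=v,U\}=0$ almost surely has $f(Y)=0$ almost surely given $V=v$. Then no similar set exists.*

*(c) Suppose $Y\mid X\sim N(\mu(X),\sigma^2)$. A similar set with sections of finite length exists if and only if $\mu(X)$ has finite support given $V=v$, for almost every $v$.*

Part (a) gives a product bound by weighting alone, with no regression of $\hat q_r$ on $V$ and no preliminary threshold. Under the bounded completeness condition in (b), every fixed score suffers first-order undercoverage for some weight errors, even with a perfect outcome model.

## 4. Sharp Limits

Theorem 2 leaves open whether a set can be close enough to similar. We study this in the additive model

$$
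Y=\eta(V)+Z+\sigma\xi\qquad\text{under }\mathbb Q. \tag{4}
$$

Here $Z$ is a coordinate of $U$ independent of $V$, and $\xi\sim N(0,1)$ is independent of $X$.

The *Gaussian model* is the case $Z\sim N(0,\rho)$ and $\sigma^2=1-\rho$, with $0<\rho<1$. Thus $\rho$ is the fraction of $\operatorname{Var}(Y\mid V)$ explained by the runtime confounder. Define

$$
\gamma=\sqrt{1-\rho^2},\qquad \theta=\frac{\rho}{1+\gamma},\qquad c_*=\frac{\log(1/\theta)}{16(1-\alpha)^2\gamma}.
$$

### 4.1. The Least Attainable Sensitivity

Among sets with coverage $1-\alpha$, let $\mathfrak s_k$ be the infimum of $s(C)$ when every $C(v)$ is a union of at most $k$ intervals. Let $\mathfrak s(L)$ be the infimum when $\ell(C)\le L$, with no restriction on shape.

**Theorem 3.** *In the Gaussian model, there are $c_1,c_2>0$, depending only on $(\alpha,\rho)$, such that*

$$
c_1k^{-1/4}\theta^k\le\mathfrak s_k\le c_2k^{1/4}\theta^k\qquad(k\ge1).
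$$

*Furthermore,*

$$
\mathfrak s(L)=\exp\{-(c_*+o(1))L^2\}\qquad(L\to\infty).
$$

*One sequence of sets attains both upper bounds. Its $k$th member has at most $k$ intervals and length $\{4+o(1)\}(1-\alpha)\sqrt{\gamma k}$.*

These sets have the form

$$
\eta(v)+\{y:P(y)e^{-y^2/(2\gamma)}>1\},
$$

followed by a small correction that makes coverage exact. The polynomial $P$ solves a finite-dimensional convex program.

The proof writes $s(C)^2$ as a sum of squared Hermite-function coefficients with weights proportional to $\theta^j$. A set with $2k$ endpoints can cancel the first $2k$ coefficients, but no more. Canceling them also forces the set to occupy a fraction $1-\alpha$ of the region where those functions oscillate, and this determines the length.

### 4.2. Coverage Properties of Weighted Calibration

Combining Theorem 3 with (3) gives the cost of root-$n$ coverage error without debiasing.

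**Corollary 4.** *In the Gaussian model, let $\epsilon=n^{-\beta}$ with $1/4\le\beta<1/2$. Suppose a sequence of scores satisfies $\sup_{\delta\in\mathcal D_\epsilon}B(\delta)=O(n^{-1/2})$. Let $k_n$ be the largest number of components of a section of $\{R\le r_0\}$, and let $L_n$ be the length of this set. Then*

$$
k_n\ge\frac{\{1/2-\beta-o(1)\}\log n}{\log(1/\theta)},\qquad L_n^2\ge\frac{\{1/2-\beta-o(1)\}\log n}{c_*}.
$$

*One sequence of scores attains both bounds and has $\sup_{\delta\in\mathcal D_\epsilon}|B(\delta)|=O(n^{-1/2})$.*

So far the weight error has been chosen after the score. For intervals containing the conditional median, a single weight error defeats all scores, including those tuned to it.

**Proposition 5.** *In the Gaussian model, let $\delta=\epsilon\{e^{-Z^2/(2\rho)}-2^{-1/2}\}$ with $0<\epsilon\le1/2$. Suppose the limiting set $\{R\le r_\delta\}$ has length at most $L$, and each section is an interval containing $\eta(v)$. Then $B(\delta)\ge c\epsilon$, where $c>0$ depends only on $(\alpha,\rho,L)$.*

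### 4.3. Minimax Coverage Error

We now allow any procedure, with unrestricted use of $U$ in the source data. Treatment is binary. Let $U=(Z,W)$, where $V,Z,W$ are independent in the source, $W$ is uniform on $[0,1]$, and $Z$ has an arbitrary law.

The covariate laws, $\kappa$ and $\sigma$ are fixed and known. We are given an outcome fit $\hat\mu(X)=\eta(V)+Z$ and a propensity fit $\hat g$ with values in $[g_0,1/2]$, where $g_0>0$. Let $\mathcal P_n$ contain all laws satisfying A1–A5 for which

$$
Y\mid X\sim N(\mu(X),\sigma^2)\text{ under }\mathbb Q,\qquad \|\mu-\hat\mu\|_\infty\le\epsilon_\mu,\qquad g/\hat g-1\in\mathcal D_{\epsilon_g}.
$$

No smoothness is imposed on $\mu$ or $g$. Define

$$
\mathcal R_n(L)=\inf_{\hat C}\ \sup_{\mathbb P\in\mathcal P_n}\mathbb E\big|\mathbb Q(\hat C)-(1-\alpha)\big| .
$$

The infimum is over all procedures, possibly randomized, with $\mathbb E\ell(\hat C)\le L$ throughout $\mathcal P_n$.

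For measurable $\psi:\mathbb R\to[0,1]$, put $G_\psi(z)=\mathbb E\psi(z+\sigma\xi)$. Call $\psi$ *calibrated* if $\mathbb EG_\psi(Z)=1-\alpha$. Let $L_0$ be the infimum of $\int\psi$ over calibrated functions. For $L>L_0$, set

$$
\mathfrak d(L)=\inf\Big\{\|G_\psi'(Z)\|:\ \psi\text{ is calibrated},\ \int\psi\le L\Big\}.
$$

**Theorem 6.** *Let $\epsilon_g,\epsilon_\mu>0$ tend to zero as $n\to\infty$.*

*(a) If $L>L_0$ is fixed and $\sqrt n\,\epsilon_g\epsilon_\mu\to\infty$, then*

$$
\mathcal R_n(L)=\{\mathfrak d(L)+o(1)\}\,\epsilon_g\epsilon_\mu .
$$

*(b) If the support of $Z$ has a finite limit point, then $\mathfrak d(L)>0$ for every $L>L_0$. If the support is finite, then for every integer $J\ge1$ there is $L_J<\infty$ with $\mathcal R_n(L_J)\le(\epsilon_\mu/\sigma)^J$.*

*(c) If $Z\sim N(0,\rho)$ and $\sigma^2=1-\rho$, then $\mathfrak d(L)=\exp\{-(c_*+o(1))L^2\}$ as $L\to\infty$. If $L=L_n\to\infty$ and $\epsilon_g\le e^{-c_*L^2}$, then*

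$$
\epsilon_g\epsilon_\mu e^{-(c_*+o(1))L^2}\ \le\ \mathcal R_n(L)\ \le\ \epsilon_g\epsilon_\mu e^{-(c_*+o(1))L^2}+O(n^{-1/2}).
$$

*Without the condition on $\epsilon_g$, the upper bound still holds, and the lower bound holds with $2c_*$ in place of $c_*$.*

The upper bounds in (a) and (c) use the estimating function of Barnatchez et al. (2026), without localization:

$$
\chi_r=(1-S)\{\hat m_r-(1-\alpha)\}+\frac{S(1-\kappa)}{\kappa}(\hat q_r-\hat m_r)+\hat w\{\mathbb I(R\le r)-\hat q_r\}. \tag{5}
$$

In this model, then, every leading-order improvement is available by changing the score. The lower bounds also hold for the error of coverage averaged over the data.

## 5. Examples

### 5.1. Constant and Discrete Confounders

If $Z$ is constant, the centered interval has $G'(Z)=0$. Hence $\mathfrak d(L)=0$ for every $L>L_0$, and the coverage error in Theorem 6(a) is $o(\epsilon_g\epsilon_\mu)$. The positive constant in Theorem 6(b) is therefore caused by runtime confounding.

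Suppose instead that $Z\in\{z_1,z_2\}$ in (4). The score

$$
R(y,v)=\big|y-\eta(v)-(z_1+z_2)/2\big|
$$

has the same law at both values of $Z$. It produces intervals with $B(\delta)=0$. The usual absolute residual is centered at $\mathbb E_{\mathbb Q}(Y\mid V)$, and has this property only when the two values are equally likely.

With three or more values, no interval is similar. The probability that $z+\sigma\xi$ falls in a fixed nontrivial interval is strictly unimodal or strictly monotone in $z$, so it equals $1-\alpha$ at most twice.

### 5.2. A Gaussian Confounder

In the Gaussian model, the ideal residual and quantile scores both give $C(v)=\eta(v)+[-z_\alpha,z_\alpha]$, where $z_\alpha=\Phi^{-1}(1-\alpha/2)$. In the expansion (10) below, this interval has $b_0=b_1=0$, $|b_2|=\sqrt2z_\alpha\phi(z_\alpha)$, and $\sum_jb_j^2=\alpha(1-\alpha)$. At 90% coverage it follows that

$$
0.239\rho\le s(C)\le0.3\rho .
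$$

The error of weighting is first order, but its constant is modest. This is consistent with the good empirical performance reported by Barnatchez et al. (2026). For $\rho=0.8$ we have $\theta=1/2$, so on the exponential scale each additional interval can at best halve the sensitivity.

## 6. Discussion

Whether weighting needs a bias correction depends on the missing confounder. If it takes finitely many values, a change of score restores double robustness. If it is Gaussian, weighting with a fixed score requires order $\log n$ intervals to turn $n^{-1/4}$ weight error into root-$n$ coverage error. Debiasing achieves the product rate, and no procedure of bounded length improves that rate.

The sets in Theorem 3 show that these limits are sharp, and we do not recommend them for routine use. Our exponents concern a normal location model, and a polynomial gap remains in the bounds on $\mathfrak s_k$. Theorem 6 treats $\kappa$ as known, so it does not address the second product in (1). Like (1), it counts overcoverage as error. Sharp results for other noise laws and for unknown source propensities remain open.

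## Appendix A. Proofs

### A.1. Lemmas

Put $\alpha_*=\min(\alpha,1-\alpha)$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. For $C\subset\mathbb R$, write $G_C=G_{\mathbb I_C}$.

For $0\le\psi\le1$, the function $G_\psi=\psi*\phi_\sigma$ is entire and satisfies

$$
\int G_\psi=\int\psi,\qquad \|G_\psi^{(j)}\|_\infty\le\sqrt{j!}\,\sigma^{-j}. \tag{6}
$$

Such functions $\psi$ form a weak-* sequentially compact subset of $L^\infty$. If $\psi_n\to\psi$ weak-*, then $\int\psi\le\liminf\int\psi_n$. Also $G_{\psi_n}^{(j)}\to G_\psi^{(j)}$ pointwise and boundedly, hence in $\|\cdot\|$.

**Lemma 7.** *Let $\mathcal H$ be a finite-dimensional space of integrable real-analytic functions on $\mathbb R$ that vanish at infinity. There is $p\in\mathcal H$ such that $C=\{p>1\}$ is a finite union of bounded intervals,*

$$
\int_Cf=(1-\alpha)\int f\quad\text{for all }f\in\mathcal H,\qquad\text{and}\qquad |C|=\int\{(1-\alpha)p-(p-1)_+\}.
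$$

*Proof.* The function $\mathcal J(p)=\int(p-1)_+-(1-\alpha)\int p$ is finite and convex on $\mathcal H$. For $p\ne0$,

$$
\lim_{t\to\infty}\mathcal J(tp)/t=\alpha\int p_++(1-\alpha)\int p_->0.
$$

Thus $\mathcal J$ has a minimizer $p$. The set $\{p=1\}$ is finite by analyticity and decay. Differentiating in the direction $f$, by dominated convergence, gives the first identity. Taking $f=p$ gives the second. ∎

To adjust coverage, fix $M$ with $\Pr(|Z+\sigma\xi|\le M)>\max(\alpha,1-\alpha)$. For $C\subset\mathbb R$ and $0<r\le2M$, define the nested family

$$
C_0=C,\qquad C_r=C\cup[-M,-M+r],\qquad C_{-r}=C\setminus[-M,-M+r). \tag{7}
$$

Each member has at most one more component than $C$.

**Lemma 8.** *There is a constant $c$, independent of $C$, such that for all $r$,*

$$
\|G_{C_r}-G_C\|_\infty+\|G_{C_r}'-G_C'\|_\infty\le c|C_r\triangle C|.
$$

*Some $C_r$ is calibrated and satisfies $|C_r\triangle C|\le c\,|\mathbb EG_C(Z)-(1-\alpha)|$.*

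*Proof.* The first bound holds because $\phi_\sigma$ and $\phi_\sigma'$ are bounded. The function $r\mapsto\mathbb EG_{C_r}(Z)$ is continuous and crosses $1-\alpha$ by the choice of $M$. The second bound follows because the family is nested and the density of $Z+\sigma\xi$ is bounded below on $[-M,M]$. ∎

The remaining lemmas concern the Gaussian model. Let $h_0,h_1,\ldots$ be the Hermite functions, orthonormal in $L^2(dx)$. Their span $\mathcal H_N=\operatorname{span}(h_0,\ldots,h_{N-1})$ consists of the functions $P(x)e^{-x^2/2}$ with $\deg P<N$.

We use the standard identities $h_j''=(x^2-2j-1)h_j$ and $\int x^2h_j^2=j+1/2$, together with Mehler's formula and the generating function displayed below (Thangavelu, 1993). Two consequences are

$$
\|h_j\|_1^2\le2\pi\sqrt{j+1/2},\qquad \|p\|_\infty\le(2N)^{1/4}\|p\|_2\le(2N)^{1/2}\|p\|_1\quad(p\in\mathcal H_N). \tag{8}
$$

The first is Cauchy–Schwarz with weight $1+x^2/(j+1/2)$. For the second, the differential equation gives $\|p'\|_2^2\le2N\|p\|_2^2$. Now use $\|p\|_\infty^2\le\|p\|_2\|p'\|_2$ and $\|p\|_2^2\le\|p\|_1\|p\|_\infty$.

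**Lemma 9.** *Let $0\le\psi\le1$ and $t\in[0,1]$. Set $f(x)=\psi(\sqrt\gamma x)-t$ and $f_j=\int fh_j$. Then*

$$
\|G_\psi-t\|^2=c_\theta\sum_{j\ge0}\theta^jf_j^2,\qquad c_\theta=\sqrt{\frac{1-\theta^2}{4\pi}}. \tag{9}
$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. The pair $(Z+\sigma\xi,Z+\sigma\xi')$ is standard bivariate normal with correlation $\rho$. Rescaling by $\sqrt\gamma$ gives

$$
\|G_\psi-t\|^2=\frac1{2\pi}\iint f(x)f(x')\exp\Big\{-\frac{x^2+x'^2-2\rho xx'}{2\gamma}\Big\}dx\,dx'.
$$

Mehler's formula is

$$
\sum_j\theta^jh_j(x)h_j(x')=\frac1{\sqrt{\pi(1-\theta^2)}}\exp\Big\{-\frac{(1+\theta^2)(x^2+x'^2)-4\theta xx'}{2(1-\theta^2)}\Big\}.
$$

The exponents agree because $\rho=2\theta/(1+\theta^2)$ and $\gamma=(1-\theta^2)/(1+\theta^2)$. Termwise integration is justified by (8). ∎

**Lemma 10.** *If $\|G_\psi-t\|\le\theta^k$, then $\int\psi\ge4\{t-o(1)\}\sqrt{\gamma k}$ as $k\to\infty$, uniformly in $0\le\psi\le1$ and $t\in[0,1]$. Consequently, if $L_n\to\infty$, $t_n\to1-\alpha$ and $\int\psi_n\le L_n$, then*

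$$
\|G_{\psi_n}-t_n\|\ge\exp\{-(c_*+o(1))L_n^2\}.
$$

*Proof.* Fix $u\in(0,1/2)$, and let $N=\lfloor2(1-u)k\rfloor$. By (9),

$$
\sum_{j\le N}f_j^2\le c_\theta^{-1}\theta^{2uk}\longrightarrow0.
$$

The generating function gives

$$
h_0(x-m)=\sum_ja_j(m)h_j(x),\qquad a_j(m)=e^{-m^2/4}\frac{(m/\sqrt2)^j}{\sqrt{j!}},
$$

and the series converges in $L^1$ by (8). The numbers $a_j(m)^2$ are Poisson probabilities with mean $\lambda=m^2/2$.

Suppose $m^2\le4(1-2u)k$. For $j>N$ we have $\lambda/j\le(1-2u)/(1-u)<1$. Hence $a_j(m)^2\le e^{-\lambda}(e\lambda/j)^j\le e^{-c_uj}$ for some $c_u>0$. Therefore

$$
\Big|\int f(x)h_0(x-m)\,dx\Big|\le\Big(\sum_{j\le N}f_j^2\Big)^{1/2}+\sum_{j>N}e^{-c_uj/2}\|h_j\|_1=o(1).
$$

Since $h_0$ is a multiple of $\phi$, this says that $\int\psi(\sqrt\gamma x)\phi(x-m)\,dx\ge t-o(1)$, uniformly over these $m$. Integrating over them yields

$$
\gamma^{-1/2}\int\psi\ge4\sqrt{(1-2u)k}\,\{t-o(1)\}.
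$$

As $u$ is arbitrary, the first claim follows. For the second, apply its contrapositive with $k=(1+u)L_n^2/\{16(1-\alpha)^2\gamma\}$ and let $u\downarrow0$. ∎

**Lemma 11.** *For each $\lambda\in(0,1)$ there is a constant $c_\lambda$ such that, for all $0\le\psi\le1$,*

$$
\Big\|\sup_{|t|\le1}|G_\psi'(Z+t)|\Big\|\le c_\lambda\|G_\psi-(1-\alpha)\|^\lambda .
$$

*Proof.* Expand $\psi-(1-\alpha)=\sum_jb_j\mathrm{He}_j/\sqrt{j!}$ in Hermite polynomials under the standard normal law, so that $\sum_jb_j^2\le1$. We have $\mathbb E\,\mathrm{He}_j(z+\sigma\xi)=\rho^{j/2}\mathrm{He}_j(z/\sqrt\rho)$ and $\mathrm{He}_j'=j\mathrm{He}_{j-1}$. Thus, for $m\ge1$,

$$
s^2:=\|G_\psi-(1-\alpha)\|^2=\sum_j\rho^jb_j^2,\qquad \|G_\psi^{(m)}\|^2=m!\,\rho^{-m}\sum_j\binom jm\rho^jb_j^2. \tag{10}
$$

Let $u=\rho^{\lambda-1}-1>0$. The bound $\binom jm\le u^{-m}(1+u)^j$ and Hölder's inequality give

$$
\|G_\psi^{(m)}\|^2\le m!\,(u\rho)^{-m}\sum_j\rho^{\lambda j}b_j^2\le m!\,(u\rho)^{-m}s^{2\lambda}.
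$$

By Taylor expansion, the norm in the lemma is at most $\sum_{m\ge1}\|G_\psi^{(m)}\|/(m-1)!\le c_\lambda s^\lambda$. ∎

### A.2. Proof of Proposition 1

Let $F_\delta(r)=\mathbb E_{\mathbb Q}\{(1+\delta)q_r\}/\mathbb E_{\mathbb Q}(1+\delta)$ and $d=\|\delta\|_\infty$. Increments of $F$ and $F_\delta$ differ by a factor of at most $(1+d)/(1-d)\le3$.

The weights are bounded, and the sets $\{R\le r\}$ form a VC class. By (2), the weighted empirical distribution function is uniformly within $O_{\mathbb P}(n^{-1/2})$ of $F_\delta$, with constants independent of $R$ and $\delta$. Continuity gives $F_\delta(\hat r)=1-\alpha+O_{\mathbb P}(n^{-1/2})$. Comparing increments proves the first claim.

Comparing increments between $r_\delta$ and $r_0$ gives

$$
B(\delta)=\lambda\,\frac{\mathbb E_{\mathbb Q}[\delta\{q_C-(1-\alpha)\}]}{\mathbb E_{\mathbb Q}(1+\delta)},\qquad\frac{1-d}{1+d}\le\lambda\le\frac{1+d}{1-d}.
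$$

Cauchy–Schwarz yields $|B(\delta)|\le6\epsilon s$.

If $s>0$, take $\delta=\min(1/2,\epsilon/s)\{q_C-(1-\alpha)\}$. This function belongs to $\mathcal D_\epsilon$, has mean zero, and gives $B(\delta)=\lambda s\min(\epsilon,s/2)$. This proves (3). For this choice, $\lambda\to1$ as $\epsilon\to0$.

Finally, the equation defining $r_\delta$ implies

$$
B(\delta)=\mathbb E_{\mathbb Q}[\delta\{q_{r_\delta}-(1-\alpha)\}]. \tag{11}
$$

Sublevel sets are nested, so $\|q_{r_\delta}-q_C\|^2\le|B(\delta)|$. Hence $|B(\delta)|\le\epsilon(s+\sqrt{6\epsilon s})$, which proves the last claim. ∎

### A.3. Proof of Theorem 2

For (a), let $U$ have $K$ values. We first split an arbitrary measurable family $D(v)\subset\mathbb R$ into two parts of equal probability under all $K$ fitted densities. We follow the proof by Pinkus (1976) of the theorem of Hobby and Rice (1965).

For a unit vector $t\in\mathbb R^{K+1}$, cut $\mathbb R$ into consecutive intervals with standard normal probabilities $t_0^2,\ldots,t_K^2$. Let $\zeta_t$ equal $\operatorname{sign}(t_i)$ on the $i$th interval. The map

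$$
t\longmapsto\Big(\int_{D(v)}\zeta_t(y)\hat f(y\mid v,u)\,dy\Big)_{u}\in\mathbb R^K
$$

is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. It is also measurable in $v$, and the sphere is compact. Filippov's selection theorem therefore gives a zero that is measurable in $v$ (Aliprantis and Border, 2006, Chapter 18). The sign of $\zeta_t$ provides the split.

Start from $\mathbb R$ and split recursively. At depth $d$ there are $2^d$ cells. Each is a finite union of intervals with probability $2^{-d}$ under every fitted density, and at most two are unbounded. Choose $d$ with $2^{1-d}<\alpha/2$, and relabel that level so that the unbounded cells come last.

Let $R(y,v)$ be the number whose binary digits record the cells containing $y$. It is uniform under every fitted density, and its sections at level $1-\alpha/2$ are bounded. Since $\hat f>0$, its level sets are Lebesgue null, so $F$ is continuous. The mean of $q_{r_0}$ is $1-\alpha$, which gives $s(C)\le\|q_{r_0}-r_0\|$. Now apply (3).

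For (b), similarity would make $f=\mathbb I_{C(v)}-(1-\alpha)$ have conditional mean zero for almost every $v$. This contradicts the hypothesis, since $|f|\ge\alpha_*$.

For (c), if $|C(v)|<\infty$, then $G_{C(v)}$ is analytic and vanishes at infinity. It therefore equals $1-\alpha$ at only finitely many points. Since $q_C(X)=G_{C(V)}(\mu(X))$, finite support is necessary. For sufficiency, partition the values of $v$ by the number of support points. Apply the construction in (a) to the corresponding true normal densities, and take $\{R\le1-\alpha\}$. ∎

### A.4. Proof of Theorem 3 and Corollary 4

*Lower bounds.* Suppose $D\subset\mathbb R$ is a union of at most $k$ intervals. The function $f(x)=\mathbb I_D(\sqrt\gamma x)-(1-\alpha)$ changes sign at no more than $2k$ points $x_i$. Choose

$$
p(x)=\pm e^{-x^2/2}\prod_i(x-x_i)\in\mathcal H_{2k+1}
$$

to have the sign of $f$ almost everywhere. By (8),

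$$
\|p\|_2\Big(\sum_{j\le2k}f_j^2\Big)^{1/2}\ge\int fp\ge\alpha_*\|p\|_1\ge\alpha_*(4k+2)^{-1/4}\|p\|_2 .
$$

Lemma 9 then gives

$$
\|G_D-(1-\alpha)\|^2\ge c_\theta\,\alpha_*^2(4k+2)^{-1/2}\theta^{2k}.
$$

Apply this to $D=C(v)-\eta(v)$ and average over $V$ to bound $\mathfrak s_k$.

For an arbitrary set $C$, let $\psi(y)=\mathbb Q\{\eta(V)+y\in C(V)\}$. Then $\int\psi=\ell(C)$ and $\mathbb E_{\mathbb Q}(q_C\mid Z)=G_\psi(Z)$. Jensen's inequality gives $s(C)\ge\|G_\psi-(1-\alpha)\|$, so Lemma 10 bounds $\mathfrak s(L)$.

*Construction.* Apply Lemma 7 to $\mathcal H_N$ with $N=2k$, obtaining $p\ne0$ and $D=\{p>1\}$. The derivative $p'$ has at most $2k$ zeros. Each component of $D$ contains a local maximum, and consecutive components are separated by a local minimum. Thus $D$ has at most $k$ components.

Let $C=\sqrt\gamma D$. For $\psi=\mathbb I_C$ and $t=1-\alpha$, the coefficients in Lemma 9 vanish for $j<2k$. By (8),

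$$
\|G_C-(1-\alpha)\|^2\le2\pi c_\theta\sum_{j\ge2k}\theta^j\sqrt{j+1/2}=O(k^{1/2}\theta^{2k}). \tag{12}
$$

*Length.* Let $x_0=\sqrt{2N}$. For $j<N$ and $|x|\ge x_0$, we have $x^2-2j-1\ge1$. It follows that

$$
|h_j(x)|\le\|h_j\|_\infty e^{-(|x|-x_0)} .
$$

Indeed, the function $\pm h_j(x)-\|h_j\|_\infty e^{-(x-x_0)}$ is nonpositive at $x_0$ and vanishes at infinity. Its second derivative is positive wherever it is positive on $(x_0,\infty)$, so it has no positive maximum there.

Cauchy–Schwarz and (8) now give $|p(x)|\le2N\|p\|_1e^{-(|x|-x_0)}$ for $|x|\ge x_0$. With $b=x_0+\log(4N^2)$, we obtain $\int_{|x|>b}|p|\le\|p\|_1/N$. Hence

$$
\int_{|x|>b}|p|\le\frac1{N-1}\Big(2b+\int_{-b}^b|p-1|\Big).
$$

The integrand in the length formula of Lemma 7 is bounded both by $|p|$ and by $1-\alpha-\alpha_*|p-1|$. Use the second bound on $[-b,b]$ and the first outside. Once $N-1\ge1/\alpha_*$,

$$
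|D|\le2b\Big(1-\alpha+\frac1{N-1}\Big)=\{4+o(1)\}(1-\alpha)\sqrt k .
$$

*Exact coverage.* The coverage error of $C$ is at most $\|G_C-(1-\alpha)\|$. Lemma 8 makes $C$ calibrated. This adds at most one interval and $o(1)$ length, and multiplies (12) by at most a constant. Use this construction with $k-1$ in place of $k$, and translate by $\eta(v)$. For $k=1$, any calibrated interval suffices after enlarging $c_2$.

This proves the upper bound on $\mathfrak s_k$ and on the length. Lemma 10 gives the matching lower bound on the length. Taking $k=\{1-o(1)\}L^2/\{16(1-\alpha)^2\gamma\}$ proves the upper bound on $\mathfrak s(L)$.

*The corollary.* Since $\beta\ge1/4$, the lower bound in (3) forces $s(C)=O(n^{\beta-1/2})$. The lower bounds above then give both inequalities. Conversely, choose the least $k$ with $c_2k^{1/4}\theta^k\le n^{\beta-1/2}$. Use as score the signed distance to the boundary of the constructed set, negative inside. This score has a continuous law, and (3) applies. ∎

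### A.5. Proof of Proposition 5

Multiplying the $N(0,\rho)$ density by $e^{-z^2/(2\rho)}$ gives $2^{-1/2}$ times the $N(0,\rho/2)$ density. In particular, $\mathbb E_{\mathbb Q}\delta=0$.

Write the limiting interval as $\eta(v)+[-l_1(v),l_2(v)]$ with $l_1,l_2\ge0$. By (11),

$$
B(\delta)=\frac{\epsilon}{\sqrt2}\,\mathbb E_{\mathbb Q}\{H(l_1)+H(l_2)\},\qquad H(l)=\Phi\Big(\frac{l}{\sqrt{1-\rho/2}}\Big)-\Phi(l).
$$

The function $H$ is continuous and positive on $(0,\infty)$.

Put $u=(1-\alpha)/2$. If $B(\delta)\ge u$, the claim holds. Otherwise coverage exceeds $u$, so $\mathbb E_{\mathbb Q}\min(1,l_1+l_2)\ge u$. Thus $l_1+l_2\ge u/2$ with probability at least $u/2$. By Markov's inequality, $l_1+l_2>4L/u$ with probability at most $u/4$. With probability at least $u/4$, therefore, $\max(l_1,l_2)\in[u/4,4L/u]$. On this interval $H$ has a positive minimum. ∎

### A.6. Proof of Theorem 6

We first prove a lower bound for every procedure and an upper bound for every calibrated set. We then optimize each.

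*Step 1: indistinguishable laws.* Consider a procedure with length budget $L$ and worst-case error $\mathcal E$. We show that there is $0\le\psi\le1$ with $\int\psi\le L$ such that

$$
|\mathbb EG_\psi(Z)-(1-\alpha)|\le\mathcal E+2\epsilon_\mu/\sigma,\qquad \mathcal E\ge\epsilon_\mu\big|\mathbb E\{\nu(Z)G_\psi'(Z)\}\big| \tag{13}
$$

for every $\nu$ satisfying

$$
\|\nu\|_\infty\le1/3,\qquad\|\nu\|\le(1-\|\nu\|_\infty)\epsilon_g. \tag{14}
$$

Divide the range of $W$ into $N$ equal cells, and draw independent uniform offsets $\omega_1,\ldots,\omega_N\in[0,1]$. Set $T(X)=1$ if the fractional part of $NW+\omega_{\lceil NW\rceil}$ is at most $\{1+\nu(Z)\}/2$. Otherwise set $T(X)=-1$. Define

$$
\mu=\hat\mu+\epsilon_\mu T,\qquad g=\frac{\hat g}{1+T\nu(Z)},
$$

and let the other potential outcome be zero. By (14), every choice of offsets gives a law in $\mathcal P_n$. For every choice, $\mathbb Q(T=\pm1\mid V,Z)=\{1\pm\nu(Z)\}/2$. The target law of $(V,Y(a))$ therefore does not depend on the offsets.

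Now average over the offsets. Except on an event of probability at most $n^2/N$, the source observations occupy distinct cells. Given such covariates, their signs are independent, and

$$
\Pr(A=a,\ T=\pm1\mid X,S=1)=\frac{1\pm\nu(Z)}2\cdot\frac{\hat g(X)}{1\pm\nu(Z)}=\frac{\hat g(X)}2 .
$$

Let $\bar{\mathbb P}$ have propensity $\hat g$, with outcomes under treatment $a$ drawn from the equal mixture of $N(\hat\mu\pm\epsilon_\mu,\sigma^2)$. The averaged data law is within $n^2/N$ of $\bar{\mathbb P}^n$ in total variation. The law $\bar{\mathbb P}$ does not depend on $\nu$.

Let $\bar\psi(y)$ be the probability that $\eta(V)+y\in\hat C(V)$, with data from $\bar{\mathbb P}^n$ and an independent target $V$. Letting $N\to\infty$ shows that $\min\{\ell(\hat C),t\}$ has mean at most $L$ under $\bar{\mathbb P}^n$, for every $t$. Hence $\int\bar\psi\le L$.

Let $\psi$ be the convolution of $\bar\psi$ with the uniform density on $[-\epsilon_\mu,\epsilon_\mu]$. As $N\to\infty$, the averaged coverage tends to

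$$
\mathbb E\Big[\frac{1+\nu(Z)}2G_{\bar\psi}(Z+\epsilon_\mu)+\frac{1-\nu(Z)}2G_{\bar\psi}(Z-\epsilon_\mu)\Big]=\bar c+\epsilon_\mu\mathbb E\{\nu(Z)G_\psi'(Z)\}.
$$

Here $\bar c$ does not depend on $\nu$, and $|\bar c-\mathbb EG_\psi(Z)|\le2\epsilon_\mu/\sigma$ by (6). The displayed quantity is within $\mathcal E$ of $1-\alpha$ for both $\nu$ and $-\nu$. This proves (13).

*Step 2: debiased calibration.* Let $C\subset\mathbb R$ be calibrated, and put

$$
d_n(C)=\Big\|\sup_{|t|\le\epsilon_\mu}|G_C'(Z+t)|\Big\|\le1/\sigma .
$$

Use the score whose sublevel sets for $|r|\le2M$ are $\eta(v)+C_r$, up to null sets, with $C_r$ as in (7). Let $F(r)$ be their true coverage. In (5), take $\hat q_r=G_{C_r}(Z)$ and $\hat m_r=\mathbb EG_{C_r}(Z)$. With $\delta=g/\hat g-1$, identity (2) gives

$$
\Lambda(r):=\frac{\mathbb E\chi_r}{\mathbb P(S=0)}=F(r)-(1-\alpha)+\mathbb E_{\mathbb Q}\{\delta(q_r-\hat q_r)\}.
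$$

This function is continuous and equals $\hat m_r-(1-\alpha)+O(\epsilon_\mu)$. It therefore has a zero in $[-2M,2M]$ for large $n$.

Let $\hat r$ minimize the absolute sample mean of $\chi_r$ on that interval, to within $1/n$. Each $\chi_r$ is a fixed linear combination of bounded functions monotone in $r$. The maximal inequality for VC-subgraph classes thus gives $\mathbb E|\Lambda(\hat r)|=O(n^{-1/2})$, uniformly in $C$ and $\mathcal P_n$.

For $\epsilon_\mu\le1$, the density of $Y-\eta(V)$ under $\mathbb Q$ is uniformly bounded below on $[-M,M]$. Together with Lemma 8 and the mean value theorem, this gives

$$
\begin{aligned}
|C_r\triangle C|&\le c\,|F(r)-F(0)|,\\
|F(0)-(1-\alpha)|&\le\epsilon_\mu d_n(C),\\
\|q_r-\hat q_r\|&\le\epsilon_\mu\{d_n(C)+c|C_r\triangle C|\}.
\end{aligned}
$$

Consequently, $\Delta=|F(\hat r)-(1-\alpha)|$ satisfies

$$
\Delta\le|\Lambda(\hat r)|+\epsilon_g\epsilon_\mu\big[d_n(C)+c^2\{\Delta+\epsilon_\mu d_n(C)\}\big].
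$$

Rearranging shows that, uniformly in $C$ and $\mathcal P_n$,

$$
\mathbb E\Delta\le\{1+o(1)\}\epsilon_g\epsilon_\mu d_n(C)+O(n^{-1/2}),\qquad\mathbb E|C_{\hat r}|\le|C|+o(1). \tag{15}
$$

*Step 3: part (a).* For the lower bound, it suffices to consider a subsequence on which $\mathcal E/(\epsilon_g\epsilon_\mu)$ has a finite limit. Pass to a further subsequence on which the functions in (13) converge weak-* to some $\psi$. This limit is calibrated and has $\int\psi\le L$, so $\|G_\psi'\|\ge\mathfrak d(L)$.

There is nothing to prove if $\|G_\psi'\|=0$. Otherwise fix $u\in(0,1)$ and take $\nu=(1-u)\epsilon_gG_\psi'/\|G_\psi'\|$. This satisfies (14) for large $n$. By (13), the limit of $\mathcal E/(\epsilon_g\epsilon_\mu)$ is at least $(1-u)\mathfrak d(L)$. Let $u\downarrow0$.

For the upper bound, take $\psi$ nearly attaining $\mathfrak d(L)$. Since $L>L_0$, we may mix in an arbitrarily small multiple of a shorter calibrated function, so that $\int\psi<L$.

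Divide $[-m,m]$ into cells of width $1/m$. In each cell, retain a subinterval whose length is the integral of $\psi$ over that cell. The resulting indicators converge weak-* to $\psi$, and their integrals are at most $\int\psi$. Lemma 8 makes them calibrated by a change of length $o(1)$.

For every $u>0$, we thus obtain a calibrated $C$ with $|C|<L$ and $\|G_C'\|\le\mathfrak d(L)+u$. By (6), $d_n(C)\to\|G_C'\|$. Now apply (15).

*Step 4: part (b).* By weak-* compactness, some $\psi$ attains $\mathfrak d(L)$. If $\mathfrak d(L)=0$, then $G_\psi'$ vanishes on the support of $Z$. If that support has a finite limit point, analyticity makes $G_\psi$ constant. Integrability makes the constant zero, contradicting calibration.

If the support is finite, apply Lemma 7 to the span of $\phi_\sigma^{(j)}(\cdot-z)$, for $0\le j<J$ and $z$ in the support. The resulting bounded set $C$ satisfies $G_C(z)=1-\alpha$ and $G_C^{(j)}(z)=0$ for $1\le j<J$. By Taylor's theorem and (6), the set $\eta(v)+C$ has coverage error at most $(\epsilon_\mu/\sigma)^J$ throughout $\mathcal P_n$. Take $L_J=|C|$.

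*Step 5: part (c).* The Gaussian Poincaré inequality, which also follows from (10), gives

$$
\|G_\psi'\|\ge\rho^{-1/2}\|G_\psi-\mathbb EG_\psi(Z)\|. \tag{16}
$$

With Lemma 10, this proves the lower bound on $\mathfrak d(L)$.

The construction in Theorem 3 provides a calibrated $C$ with $|C|\le L-1$ and $\|G_C-(1-\alpha)\|\le e^{-(c_*+o(1))L^2}$. Apply Lemma 11 with $\lambda$ arbitrarily close to one. This gives

$$
\|G_C'\|\le d_n(C)\le e^{-(c_*+o(1))L^2}.
$$

The upper bound on $\mathfrak d(L)$ follows, and (15) gives the upper bound on $\mathcal R_n(L)$.

For the lower bound on $\mathcal R_n(L)$, we may restrict attention to subsequences with $\mathcal E\to0$. The functions in (13) then satisfy $\mathbb EG_\psi(Z)\to1-\alpha$. By (16) and Lemma 10,

$$
D_n:=\|G_\psi'\|\ge e^{-(c_*+o(1))L^2}.
$$

The function $\nu=\min\{\sigma/3,\,2\epsilon_g/(3D_n)\}\,G_\psi'$ satisfies (14). Hence

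$$
\mathcal E\ge\tfrac13\,\epsilon_\mu D_n\min(\sigma D_n,\,2\epsilon_g).
$$

This is always at least $\epsilon_g\epsilon_\mu e^{-(2c_*+o(1))L^2}$. If $\epsilon_g\le e^{-c_*L^2}$, then $D_n\ge\epsilon_ge^{-o(L^2)}$, and the bound improves to $\epsilon_g\epsilon_\mu e^{-(c_*+o(1))L^2}$. ∎
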